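\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\FD{\mathcal{F}_D}
\def\ii{\mathrm{i}}
\def\Im{\operatorname{Im}}
\def\Nys{Nystr\"{o}m }
\newcommand{\nA}[1]{\|#1\|_{\mathcal{A}}}
\def\bproof{\noindent{\bf Proof}:~}
\def\eproof{\nobreak\hfill$\Box$\medskip}

\begin{document}

\title{How many features does\\ a robust nonlinear SVM classifier need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the classification of $L$ samples, each known only up to a weighted $\ell_p$ ball, with Fourier or \Nys features. We ask how many features are needed when they may be chosen with full knowledge of the data and the uncertainty is handled exactly. Among data sets whose classes stay disjoint after all radii are doubled, polynomially many features always suffice if and only if $p\le 2$. For $p>2$, the factor $2$ has to be replaced by $L^{1/2-1/p}$, and this threshold is sharp up to logarithms. Ellipsoids need no such factor: polynomially many Fourier features separate them even when they are exponentially close. Identical cubes, by contrast, can require $\exp(c\sqrt L)$ features at a polynomially small distance, and this exponent is optimal up to logarithms.
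\end{abstract}

\section{Introduction}

\noindent In worst case robust classification, every training vector is replaced by an uncertainty set, and the decision function must have the correct sign on the whole set. Couellan and Jan~\cite{CJ} carry this approach over to nonlinear Support Vector Machines (SVM). They map weighted $\ell_p$ balls into $\RR^D$ by Random Fourier Features~\cite{RR} or by the \Nys method, enclose each image in a norm ball, and separate these balls linearly. They take $D$ no larger than the number $L$ of samples, and they discuss how much is lost in the enclosing step.

\noindent There is a prior question: can the images themselves be separated? Without uncertainty the answer is yes, since $L$ Gaussian landmarks interpolate any labels on $L$ distinct points. With uncertainty there are infinitely many constraints, although they come from only $L$ convex sets. We therefore ask how large $D$ must be when the frequencies, landmarks and bandwidths are the best possible for the data. The answer turns out to depend on the shape of the uncertainty sets.

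\noindent To our knowledge this question has not been studied. Robust kernel methods often place the uncertainty directly in the feature space~\cite{XCM}. For uncertainty on the inputs, it is noted in~\cite{Yadav} that the representer theorem no longer guarantees a finite expansion. Laws of robustness such as~\cite{BKM} concern random features on random data. The closest problem is robust memorization by deep ReLU networks, where the necessary and the sufficient sizes are both polynomial~\cite{Li,EYS,KMY}; the exponential bounds of~\cite{Li} use exponentially many points. Lower bounds for sums of exponentials and for nearest neighbor rules have been derived from sign-rank, the least rank of a matrix with prescribed signs~\cite{HP,DPR}. We follow that route as well. Those bounds, however, never exceed the number of labelled points, whereas we need bounds far above the number of samples.

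\noindent Our main result concerns data whose classes remain disjoint when all radii are multiplied by a safety factor $\kappa\ge2$. Put
\begin{equation}\label{theta}
\Theta=\frac{L^{1/2-1/p}}{\kappa}.
\end{equation}
When the dimension and the ratio of the extent of the data to the smallest width of a set are polynomial in $L$, the worst case number $D$ of features satisfies
$$
c\,\Theta^{1/3}\ \le\ \log (2D)\ \le\ C(1+\Theta^2)\log L
$$
(Theorems~\ref{upper} and~\ref{lower}). The lower bound places no restriction on coefficients, frequencies or bandwidths. Well below it, the best robust hinge loss is essentially that of the zero classifier. We then remove the safety factor. Ellipsoids still need only polynomially many features (Theorem~\ref{ell}). For boxes we determine $\log D$ up to logarithmic factors, as a function of $L$ and of the distance between the classes, once this distance is polynomially small (Proposition~\ref{convex} and Theorem~\ref{cubes}). We first set up the model, then prove the upper bounds and the lower bounds, and finally compare them.

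\section{Notations}

The following conventions are used throughout:
\begin{itemize}
\item $C,c$ are positive absolute constants which may change from line to line, $\log$ is the natural logarithm, and $[N]=\{1,\ldots,N\}$;
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $1/p+1/q=1$ with $1\le p\le\infty$;
\item $k_\sigma(x,z)=e^{-\|x-z\|^2/(2\sigma^2)}$ is the Gaussian kernel;
\item if $f(x)=\int e^{\ii\omega^\top x}\,d\mathsf m(\omega)$ for a complex measure $\mathsf m$, the Fourier norm $\nA{f}$ is the total variation of $\mathsf m$. It is submultiplicative, does not increase under affine substitutions, and equals $f(0)$ when $f$ is continuous and positive definite.
\end{itemize}

\section{Robust classification with explicit features: preliminaries}

\noindent A data set consists of nominal points $x_1,\ldots,x_L\in\RR^n$, labels $y_i\in\{-1,1\}$, both of which occur, invertible matrices $\Sigma_i^{1/2}$ and radii $\gamma_i>0$. We write
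$$
\|v\|_{(i)}=\|\Sigma_i^{-1/2}v\|_p/\gamma_i,\qquad U_i(\kappa)=\{x:\|x-x_i\|_{(i)}\le\kappa\}.
$$
The uncertainty sets of~\cite{CJ} are $U_i=U_i(1)$. Let $\FD$ be the class of functions
$$
f(x)=b+\sum_{l=1}^D c_l\,e^{-a_l\|x-z_l\|^2}\cos(\omega_l^\top x+\nu_l),\qquad a_l\ge0,
$$
with all parameters free. It contains every classifier built on $D$ Fourier features, or on the Gaussian \Nys features of $D$ landmarks. Landmarks are allowed to lie anywhere in $\RR^n$.

\noindent We say that $f$ \emph{protects} sample $i$ if $y_if>0$ on $U_i$. The exact robust hinge loss is
$$
\mathcal R(f)=\sum_{i=1}^L\max\Big\{0,\,1-\min_{x\in U_i}y_if(x)\Big\}.
$$
Any valid bounding scheme replaces $\mathcal R$ by an upper bound. Lower bounds on $\mathcal R$ therefore apply to all such schemes at once.

\subsection*{Spherical uncertainties}
The choice $D=L$ is justified for Euclidean balls. If $p=2$, $\Sigma_i=I$ and the classes are disjoint, consider $\sum_j y_je^{\gamma_j^2/(2\sigma^2)}k_\sigma(x,x_j)$. On $U_i$, term $i$ has modulus at least $1$, while the terms of the opposite class tend uniformly to $0$ with $\sigma$. For small $\sigma$ all samples are protected. This is the classical power diagram~\cite{Aur}, and it depends on all the balls having the shape of the kernel.

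\subsection*{Measuring the distance between the classes}
The data have \emph{safety factor} $\kappa$ if $U_i(\kappa)\cap U_j(\kappa)=\emptyset$ whenever $y_i\ne y_j$. For sets that nearly touch we use a second measure. The data have \emph{gap} $\delta\in(0,1/10]$ if, for every positive sample $i$ and negative sample $j$, there is an affine function $\ell_{ij}$ with
\begin{equation}\label{gap}
\ell_{ij}\ge\delta\ \mbox{ on }U_i,\qquad \ell_{ij}\le-\delta\ \mbox{ on }U_j,\qquad |\ell_{ij}|\le1\ \mbox{ on }U_1\cup\dots\cup U_L .
\end{equation}
By convex separation, this holds as soon as, in some norm, the distance between the classes is at least $2\delta$ times the diameter of their union.

\noindent The affine map $x\mapsto w=(\ell_{ij}(x))_{i,j}$ sends the two classes onto sets of matrices $S_+,S_-\subset[-1,1]^d$ with $d\le L^2$. Every matrix of $S_+$ has a row with all entries at least $\delta$. Every matrix of $S_-$ has a column with all entries at most $-\delta$.

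\section{Upper bounds on the number of features}

\subsection{Bounding the number of features via the Fourier norm}

\noindent Our constructions first produce a separating function of small Fourier norm. The standard sampling argument of Maurey and Barron~\cite{Barron}, also used in~\cite{RR}, then makes it sparse.

\begin{proposition}\label{sample}
Let $S_+,S_-\subset[-1,1]^d$, $0<\tau\le1$ and $A\ge1$. Suppose that $f$ is real, $\nA f\le A$, and $\pm f\ge1$ on $S_\pm+[-\tau,\tau]^d$. Then a linear combination of $D\le CA^2d\log(2Ad/\tau)$ functions $\cos(\omega^\top x+\nu)$ is positive on $S_+$ and negative on $S_-$. So is a combination of at most $CDAd/\tau$ real exponentials $e^{z^\top x}$.
\end{proposition}

\bproof
Write $f(x)=\nA f\,\EE\cos(\omega^\top x+\nu)$ with $(\omega,\nu)$ random. The average $\bar f(x)$ of $f$ over $x+[-\tau,\tau]^d$ satisfies $\pm\bar f\ge1$ on $S_\pm$. It is the expectation of
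$$
\nA f\,\cos(\omega^\top x+\nu)\prod_{l=1}^d\frac{\sin(\tau\omega_l)}{\tau\omega_l}.
$$
The product has modulus at most $\min\{1,1/(\tau\|\omega\|_\infty)\}$. This random function is thus bounded by $A$ and is $(Ad/\tau)$-Lipschitz for $\|\cdot\|_\infty$. By Hoeffding's inequality and a union bound, some mean of $D$ samples is within $1/2$ of $\bar f$ on a grid of mesh $\tau/(8Ad)$. It is then within $3/4$ of $\bar f$ on $[-1,1]^d$.

\noindent For the last claim it suffices to approximate each sampled function within $1/8$. If $\|\omega\|_\infty>8A/\tau$, use $0$. Otherwise a Taylor polynomial of degree $m\le CAd/\tau$ in $t=\omega^\top x$ has error at most $1/16$. Replacing $t$ by $(e^{\epsilon t}-1)/\epsilon$ with $\epsilon$ small turns it into a combination of $m+1$ exponentials.
\eproof

\noindent Multiplication by $e^{-\|x\|^2/(2\sigma^2)}$ preserves signs and turns $e^{z^\top x}$ into a multiple of $k_\sigma(x,\sigma^2z)$. A count of real exponentials is therefore a count of \Nys landmarks, at any bandwidth.

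\noindent The next result builds a bump function which is small on several halfspaces at once. Its cost does not depend on the dimension. The proof compares the Fourier features of the Gaussian kernel with its positive features, known from~\cite{Cho}.

\begin{proposition}\label{bump}
Let $W$ be a nonempty subset of the unit ball of a Euclidean space, $0<\mu\le1$ and $0<\epsilon\le1/(2L)$. Let $g_1,\ldots,g_m$, with $m\le L$, be affine functions such that $g_j>0$ and $g_j\ge\mu\|\nabla g_j\|$ on $W$. There is a function $f$ with values in $[0,1]$ such that
$$
f\ge\tfrac14\ \mbox{ on }W,\qquad f\le\epsilon\ \mbox{ wherever some }g_j\le0,\qquad \nA f\le\epsilon^{-C/\mu^2}.
$$
\end{proposition}

\bproof
Discard the constant $g_j$ and normalize the others so that $\|\nabla g_j\|=1$. Let $r=\lceil6\mu^{-2}\log(1/\epsilon)\rceil$, $\sigma^{-2}=2r\log2$, and let $G$ be a standard Gaussian vector. Define
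$$
V=\{x:g_j(x)\ge\mu/2\mbox{ for all }j\},\qquad f_0(x)=\PP[x+\sigma G\in V].
$$
Since $e^{-\mu^2/(8\sigma^2)}\le\epsilon$, the Gaussian tail bound gives $f_0\ge1-L\epsilon\ge1/2$ on $W$, and $f_0\le\epsilon$ wherever some $g_j\le0$.

\noindent Put $E(x)=2^{-\|x\|^2}$, so that $E^r=e^{-\|x\|^2/(2\sigma^2)}$. Shifting the Gaussian measure gives
$$
E(x)^rf_0(x)=\EE\big[\mathbf 1_V(\sigma G)\varphi_x(G)\big],\qquad \varphi_x(G)=e^{x^\top G/\sigma-\|x\|^2/\sigma^2}.
$$
The families $(\varphi_x)$ and $(e^{\ii x^\top G/\sigma})$ have the same Gram function $k_\sigma$ in $L^2$. Hence there is an isometry between their closed spans which maps one to the other. Projecting $\mathbf 1_V(\sigma G)$ on the first span and applying this isometry, we obtain $E(x)^rf_0(x)=\EE[\xi(G)e^{\ii x^\top G/\sigma}]$ with $\EE|\xi|^2\le1$. Therefore $\nA{E^rf_0}\le1$.

\noindent It remains to compensate for the factor $E^r$. Set
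$$
f=f_0\sum_{l=r}^{2r}\binom{2r}{l}E^l(1-E)^{2r-l}.
$$
The sum is a binomial tail. It lies in $[0,1]$, and it is at least $1/2$ on the unit ball, where $E\ge1/2$. Since $\nA E=1$, we have $\nA f\le\sum_l\binom{2r}{l}2^{2r-l}\le9^r$.
\eproof

\subsection{Uncertainty sets with a safety factor}

\noindent We use two classical facts. The function $e^{-\|x\|_p}$ is positive definite for $1\le p\le2$~\cite{Sch}. Every $m$-dimensional subspace of $\ell_q^n$, $1\le q\le 2$, carries a Euclidean norm $|\cdot|$ with $\|\cdot\|_q\le|\cdot|\le m^{1/q-1/2}\|\cdot\|_q$; this is Lewis' theorem~\cite{Lewis}, or John's theorem when $q=1$.

\begin{theorem}\label{upper}
Let $1\le p\le\infty$. Suppose that the data have safety factor $\kappa\ge2$ and that $x_i+[-\tau,\tau]^n\subset U_i\subset[-1,1]^n$ for all $i$. With $\Theta$ as in~(\ref{theta}), all samples can be protected with
$$
D\le L^{C(1+\Theta^2)}\,n\log(2n/\tau)
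$$
Fourier features, or with $L^{C(1+\Theta^2)}(n/\tau)^C$ landmarks.
\end{theorem}

\bproof
For each positive sample $i$ we construct $f_i\ge0$ with $\nA{f_i}\le L^{C(1+\Theta^2)}$, such that $f_i\ge1/4$ on $U_i(5/4)$ and $f_i\le1/(8L)$ on $U_j(\kappa)$ for every negative $j$. Since $U_l+[-\tau/4,\tau/4]^n\subset U_l(5/4)$ for all $l$, Proposition~\ref{sample} then applies to $16\sum_if_i-3$. In constructing $f_i$ we may assume $x_i=0$.

\noindent If $p\le2$, take $f_i(x)=e^{t(5/4-\|x\|_{(i)})}$ with $e^{3t/4}=8L$. Its Fourier norm is $(8L)^{5/3}$, and $\|x\|_{(i)}>2$ on each $U_j(\kappa)$.

\noindent If $p>2$, choose linear forms $\lambda_j$ with $\lambda_j\le1$ on $U_i(\kappa)$ and $\lambda_j\ge1$ on $U_j(\kappa)$. The dual norm $\|\cdot\|_*$ of $\|\cdot\|_{(i)}$ is isometric to that of $\ell_q^n$, and $\|\lambda_j\|_*\le1/\kappa$. The span of the $\lambda_j$ has dimension at most $L$, so it carries a Euclidean norm with $\|\cdot\|_*\le|\cdot|$ and $|\lambda_j|\le\Theta$. Define a linear map $\Psi$ into this span by $\langle\Psi x,\lambda\rangle=\frac45\lambda(x)$. Then $W=\Psi(U_i(5/4))$ lies in the unit ball. The functions $g_j=1-\frac54\langle\cdot,\lambda_j\rangle$ are at least $3/8$ on $W$, are nonpositive on $\Psi(U_j(\kappa))$, and have gradients of norm at most $5\Theta/4$. Apply Proposition~\ref{bump} with $\mu=\min\{1,3/(10\Theta)\}$ and $\epsilon=1/(8L)$, and compose with $\Psi$.
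\eproof

\subsection{Ellipsoids without a safety factor}

\noindent When the classes nearly touch, a direct use of Proposition~\ref{bump} has a cost exponential in $1/\delta^2$. An ellipsoid, however, can be cut into a few pieces, each of which has a constant margin once it is rescaled.

\begin{theorem}\label{ell}
Let $p=2$, with arbitrary $n$, $\Sigma_i$ and $\gamma_i$. If the data have gap $\delta$, all samples can be protected with $\big(L\log(1/\delta)\big)^C$ Fourier features, or with $(L/\delta)^C$ landmarks.
\end{theorem}

\bproof
We work with the matrices $w=(\ell_{ij}(x))$ of~(\ref{gap}). Fix a positive sample $i$ and let $m$ be the number of negative samples. As $x$ ranges over $U_i$, row $i$ of $w$ ranges over a possibly degenerate ellipsoid $\mathcal E\subset[\delta,1]^m$. Let $a(u)$, for unit vectors $u$, be its support function about its center, and let $\theta=\delta/6$. The concentric nondegenerate ellipsoid $\mathcal E'$ with support function $(1+\theta)\sqrt{a(u)^2+\theta^2}$ satisfies
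$$
\mathcal E+[-\tau,\tau]^m\subset\mathcal E'\subset[\delta/2,2]^m,\qquad\tau=\theta^2/L.
$$
Indeed, this support function is at least $a+\theta^2$ in all directions, and at most $a+3\theta$ in the coordinate directions.

\noindent Choose affine coordinates $z$ on $\RR^m$ in which $\mathcal E'$ is the unit ball $B$. Then $w_{ij}=b_j-\varrho_jv_j^\top z$ with $\|v_j\|=1$, $0<\varrho_j\le1$ and $b_j-\varrho_j\ge\delta/2$. Hence $w_{ij}\le0$ implies $g_j(z)\le0$, where
$$
g_j(z)=1+\delta/2-v_j^\top z .
$$
On $B$ we have $\delta/2\le g_j\le3$ and
\begin{equation}\label{curv}
\|z-v_j\|^2\le2-2v_j^\top z\le2g_j(z).
\end{equation}
By considering the smallest of the $g_j(z)$, we see that $B$ is covered by the sets
$$
W_{l,s}=\{z\in B:\ g_l(z)\le2s,\ \ g_j(z)\ge s\mbox{ for all }j\},
$$
where $l\in[m]$ and $s$ is a power of $2$ in $[\delta/4,3]$. For a nonempty piece, define
$$
\Psi(z)=\Big(\frac{z-v_l}{\sqrt{8s}},\ \frac{g_l(z)}{4s}\Big)\in\RR^{m+1}.
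$$
By~(\ref{curv}), $\Psi(W_{l,s})$ lies in the unit ball. The identity
$$
g_j(z)=g_l(z)-(v_j-v_l)^\top(z-v_l)-(v_j-v_l)^\top v_l
$$
expresses $g_j$ as $\tilde g_j\circ\Psi$, with $\tilde g_j$ affine and $\|\nabla\tilde g_j\|^2=16s^2+8s\|v_j-v_l\|^2$. For $z\in W_{l,s}$, inequality~(\ref{curv}) gives $\|v_j-v_l\|^2\le4g_j(z)+4g_l(z)\le12g_j(z)$. Therefore
$$
\|\nabla\tilde g_j\|^2\le112\,g_j(z)^2,
$$
and Proposition~\ref{bump} applies to $\Psi(W_{l,s})$ with $\mu=1/11$.

\noindent There are $R\le CL^2\log(1/\delta)$ nonempty pieces in total, over all $i$. Take $\epsilon=1/(8LR)$ and let $F$ be the sum of the $R$ bump functions, viewed as functions of $w$. Then $F\ge1/4$ on $S_++[-\tau,\tau]^d$. A matrix of $S_-+[-\tau,\tau]^d$ has a negative entry in every row, so $F\le1/8$ there. Finally $\nA F\le(L\log(1/\delta))^C$. Apply Proposition~\ref{sample} to $16F-3$ and substitute $w=(\ell_{ij}(x))$.
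\eproof

\subsection{Arbitrary convex uncertainty sets}

\begin{proposition}\label{convex}
Let the $U_i$ be any compact convex sets with gap $\delta$. All samples can be protected with $2^L$ landmarks, and also with $D$ Fourier features, where $\log D\le C\sqrt L\,\log L\,\log\log(1/\delta)$.
\end{proposition}

\bproof
We show by induction that $2^L$ real exponentials suffice. If a class is empty, use a constant. Otherwise take a positive $i$ and a negative $j$. Let $f_1$ protect all samples except possibly $j$, and $f_2$ all except possibly $i$. By compactness, $e^{t\ell_{ij}}f_1+e^{-t\ell_{ij}}f_2$ protects all samples for large $t$.

\noindent For the second bound, let $\chi$ be the convolution of $\mathbf 1_{[-3,0]}$ with the uniform density on $[-\delta/2,\delta/2]$. Its Fourier transform is bounded by $\min\{3,2/|\omega|,4/(\delta\omega^2)\}$, so $\nA\chi\le C\log(1/\delta)$. Put $s_i(w)=\sum_j\chi(w_{ij})\in[0,L]$ and $\tau=\delta/2$. On $S_++[-\tau,\tau]^d$ some $s_i$ vanishes, and on $S_-+[-\tau,\tau]^d$ all $s_i$ are at least $1$. For a Chebyshev polynomial $T_m$ of suitable degree $m\le C\sqrt L\log L$, the polynomial
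$$
Q(s)=T_m\big(1+(1-s)/L\big)^2\big/\,T_m(1+1/L)^2
$$
is nonnegative, equals $1$ at $0$, and is at most $1/(2L)$ on $[1,L]$. The absolute values of the coefficients of $T_m$ sum to at most $3^m$. Hence Proposition~\ref{sample} applies to $4\sum_iQ(s_i)-3$ with $A\le L(C\log(1/\delta))^{2m}$.
\eproof

\section{Lower bounds on the number of features}

\noindent In this section $L=2k$, with $k$ samples in each class. Let $h(D)$ be the largest $h$ such that some $f\in\FD$ protects at least $h$ samples of each class. This quantity also controls the loss:
\begin{equation}\label{loss}
\mathcal R(f)\ge L-2h(D)\quad\mbox{for all }f\in\FD,\qquad\mbox{whereas }\mathcal R(0)=L.
\end{equation}
To see this, let $a_1\ge\dots\ge a_k$ be the minima of $f$ on the positive sets and $b_1\le\dots\le b_k$ its maxima on the negative sets. If $a_l>b_l$, a change of bias protects $l$ samples of each class. So $a_l\le b_l$ for $l>h(D)$, and each such pair contributes at least $(1-a_l)+(1+b_l)\ge2$.

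\subsection{Bounding the number of features via sign-rank}

\noindent Our data sets live in dimension $n=2k^2$, and a point is a pair $x=(w,w')$ of $k\times k$ matrices. Fix an integer $N$ and a probability distribution $\psi$ on the positive integers such that
\begin{equation}\label{eps}
\epsilon:=\sum_{a\ge1}\psi(a)\min\{a/N,1\}\le\frac1{8k^3}.
\end{equation}
Let $Z$ be the part of the support of $\psi$ in $[N]$. Let $X_i^+$ be the set of $x\in[-N,N]^n$ for which row $i$ of $w$ has all its entries in $Z$. Let $X_j^-$ be the set of those for which column $j$ of $w$ has all its entries in $-Z$. We say that $f$ \emph{solves the problem of size $k$} if it is positive on every $X_i^+$ and negative on every $X_j^-$. Our uncertainty sets will contain these sets.

\noindent Suppose that $f\in\FD$ has the correct signs only for a set $I$ of $h\ge1$ rows and a set $J$ of $h$ columns. Pick $a\in Z$. Freeze $w_{ij}=a$ for $i\in I$, $j\notin J$, and $w_{ij}=-a$ for $i\notin I$, $j\in J$. Set all other entries of $w$ and $w'$ outside $I\times J$ to $0$. The resulting function lies in $\FD$ and solves the problem of size $h$, with the same $N$ and $\psi$. It is therefore enough to bound the sizes $h\le k$ that can be solved.

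\noindent Telling a positive row from a negative column is the basic problem of symmetric alternation~\cite{RS}. As in other sign-rank bounds~\cite{RSh,CM}, we start from Forster's theorem~\cite{For}: if a family of at least $r$ vectors in $\RR^r$ is finite and any $r$ of them are independent, then after an invertible linear map and normalization they become unit vectors $a_u$ for which the mean of $a_ua_u^\top$ is $I/r$. The additional difficulty here is that the sets must fit inside disjoint convex bodies. For this reason each $w_{ij}$ will be a plain difference $u_{ij}-v_{ij}$.

\noindent A \emph{pattern} is an element of $\{+,-,*\}^{h\times h}$, and $s_*$ is the pattern consisting of stars. Let $\hat\psi(\xi)=\sum_a\psi(a)e^{\ii a\xi}$ and
$$
\beta_r(\rho)=\sup\Big\{|\zeta|+2\rho\,|\Im\zeta|\ :\ \zeta=\prod_{l=1}^r\hat\psi(\xi_l),\ \ \xi\in[-\pi,\pi]^r\Big\}.
$$
We have $\beta_0=1$, and $\beta_r$ is nondecreasing in $r$.

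\begin{proposition}\label{key}
If some $f\in\FD$ solves the problem of size $h\le k$, there is a function $P$ from patterns to $[-1,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $|P(s_*)|\ge1/(4D+2)$.
\item[(b)] $P(s)\ge0$ if $s$ has a row of $+$, and $P(s)\le0$ if $s$ has a column of $-$.
\item[(c)] Let $s$ be a pattern, $\varsigma$ a sign, and $J$ a set of columns each having at most $r$ entries equal to $-\varsigma$. For $Y\subset J$, let $s^Y$ be obtained by overwriting the columns in $Y$ with $\varsigma$, and put
$$
Q(t)=\sum_{Y\subset J}t^{|Y|}(1-t)^{|J|-|Y|}P(s^Y).
$$
If $\rho\le1$, or if the columns in $J$ contain no star, then $|Q(t)|\le e\,\beta_r(\rho)^h$ for all complex $t$ with $|t|\le\rho$. The same holds for rows.
\end{enumerate}
\end{proposition}

\bproof
For $u,v\in\Omega=[N]^{h\times h}$, let $x(u,v)=(u-v,\,u+v-N-1)$, where the constant is subtracted from every entry. All its coordinates lie in $[-N,N]$. The cross terms cancel in $\|x(u,v)-z\|^2$, which is the purpose of $w'$. Each Gaussian factor of $f$ is thus a function of $u$ times a function of $v$. Consequently the nonzero matrix $f(x(u,v))$ has rank $r_0\le2D+1$.

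\noindent Write this matrix as $\langle a_u,b_v\rangle$ with vectors in $\RR^{r_0}$. A small perturbation puts the $a_u$ in general position and makes the $b_v$ nonzero, without changing the sign of any nonzero entry. Apply Forster's map to the $a_u$, apply its inverse transpose to the $b_v$, and normalize all the vectors. The new matrix $G(u,v)=\langle a_u,b_v\rangle$ keeps these signs, has entries in $[-1,1]$, and the mean of its squared entries is $1/r_0$.

\noindent The two entrywise expressions $(G\pm G^2)/2$ differ by $G^2$. One of them, call it $H$, therefore has a mean of modulus at least $1/(2r_0)$. We have $HG\ge0$ entrywise. Moreover $H(u,v)$ is the inner product of the unit vectors $(a_u,a_u\otimes a_u)/\sqrt2$ and $(b_v,\pm b_v\otimes b_v)/\sqrt2$. Expanding in coordinates and using the Cauchy--Schwarz inequality, we find that for every complex matrix $M$,
\begin{equation}\label{phi}
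\Phi(M):=\frac1{|\Omega|}\sum_{u,v}H(u,v)M(u,v)\quad\mbox{satisfies}\quad|\Phi(M)|\le\|M\|.
\end{equation}
Define the $N\times N$ matrices $M_+(a,b)=\psi(a-b)$, $M_-=M_+^\top$ and $M_*(a,b)=1/N$. They are nonnegative with row and column sums at most $1$, hence contractions. Set $P(s)=\Phi\big(\bigotimes_{i,j}M_{s_{ij}}\big)$. Then $|P|\le1$, and (a) holds because $P(s_*)$ is the mean of $H$. If row $i$ of $s$ consists of $+$, the tensor product is supported on pairs with $x(u,v)\in X_i^+$, where $H\ge0$. The same argument for columns completes (b).

\noindent For (c), $Q(t)$ is the value of $\Phi$ on a tensor product with one factor per column. The factors outside $J$ are contractions. For a column in $J$, we factor out the contractions belonging to its entries equal to $\varsigma$. What remains is
$$
V=(1-t)\,\Pi\otimes S^\top+t\,T\otimes S,\qquad \Pi=M_*^{\otimes m},\quad T=M_\varsigma^{\otimes m},\quad S=M_\varsigma^{\otimes r'},
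$$
where the column has $m$ stars and $r'\le r$ entries $-\varsigma$. The matrix $(1-t)S^\top+tS$ is a finite section of a convolution operator on $\ell_2(\mathbb Z^{r'})$. Its symbol takes the values $(1-t)\zeta+t\bar\zeta=\zeta-2\ii t\Im\zeta$, so its norm is at most $\beta_r(\rho)$. This bounds $\|V\|$ when $m=0$.

\noindent If $m>0$, then $\rho\le1$. Here $\Pi$ is the orthogonal projection on the constant unit vector $\mathbf e$, and $\mathbf e^\top T\mathbf e=(1-\epsilon)^m\ge1-h\epsilon$. By~(\ref{eps}), both $\|T\mathbf e-\mathbf e\|$ and $\|T^\top\mathbf e-\mathbf e\|$ are at most $\sqrt{2h\epsilon}\le1/(2h)$. With $\Pi'=I-\Pi$, it follows that
$$
\|T-\Pi-\Pi'T\Pi'\|=\|(T-I)\Pi+\Pi(T-I)\Pi'\|\le1/h.
$$
Thus $V$ is within $1/h$ of the block diagonal operator
$$
\Pi\otimes\big((1-t)S^\top+tS\big)+t\,\Pi'T\Pi'\otimes S,
$$
whose norm is at most $\beta_r(\rho)$. In both cases $\|V\|\le(1+1/h)\beta_r(\rho)$, and (c) follows from~(\ref{phi}).
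\eproof

\noindent Property (b) will force $Q$ to have a large derivative at $0$, while (c) makes it close to a polynomial of low degree. As in~\cite{NS,Raz}, the two are compared through Markov's inequality: a real polynomial of degree $d$ bounded by $1$ on $[0,1]$ has derivative at most $2d^2$ in modulus there.

\begin{proposition}\label{markov}
Let $Q$ be a real polynomial with $|Q|\le\eta$ on $[0,t_0]$ and $|Q|\le M$ on the disc $|t|\le Rt_0$, where $R\ge2$. For every integer $d\ge1$,
$$
t_0|Q'(0)|\le2d^2(\eta+MR^{-d}).
$$
\end{proposition}

\bproof
By Cauchy's estimates, the Taylor polynomial of degree $d$ of $Q(t_0t)$ differs from it by at most $\sum_{l>d}MR^{-l}\le MR^{-d}$ on $[0,1]$. Apply Markov's inequality to this Taylor polynomial.
\eproof

\subsection{Uncertainty sets with a safety factor}

\noindent In the following data set, each sample has $k$ attributes that are measured accurately. The others are known only within a wide range, as happens with missing values.

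\begin{theorem}\label{lower}
Let $2<p\le\infty$, $\kappa\ge1$, and let $L$ be even. There is a data set in dimension $L^2/2$, with diagonal matrices $\Sigma_i$ and safety factor $\kappa$, such that for all $D\ge1$,
$$
h(D)\le CL\,\Theta^{-2}\log^6(2D).
$$
In particular, protecting all samples requires $\log(2D)\ge c\,\Theta^{1/3}$. After rescaling, the inclusions of Theorem~\ref{upper} hold with $1/\tau\le(\kappa L)^C$.
\end{theorem}

\bproof
Let $a=L^{1/p}/2$, $K=\lceil\kappa a\rceil\le\kappa L^{1/p}$ and $N=16Kk^3$. Let $\psi$ be uniform on $\{K,K+1\}$, so that~(\ref{eps}) holds. The nominal point of positive sample $i$ equals $K+1/2$ on row $i$ of $w$ and $0$ elsewhere. Its radius is $1$, and the diagonal of $\Sigma_i^{1/2}$ equals $a$ on that row and $(2n)^{1/p}N$ elsewhere. Negative sample $j$ is defined in the same way, with the value $-(K+1/2)$ on column $j$.

\noindent These sets contain $X_i^+$ and $X_j^-$ respectively. This is immediate for $p=\infty$. For $p<\infty$, each of the two groups of attributes contributes at most $1/2$ to $\|x-x_i\|_{(i)}^p$. After dilation by $\kappa$, we still have $w_{ij}\ge1/2$ on positive set $i$ and $w_{ij}\le-1/2$ on negative set $j$. This gives the safety factor, and the bound on $\tau$ is clear from the parameters.

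\noindent For $|\xi|\le\pi$ we have $\hat\psi(\xi)=e^{\ii(K+1/2)\xi}\cos(\xi/2)$ and $0\le\cos(\xi/2)\le e^{-\xi^2/8}$. Hence
\begin{equation}\label{beta}
\beta_r(\rho)\le\sup_{\xi\in\RR^r}e^{-\|\xi\|^2/8}\big(1+3K\rho\sqrt r\,\|\xi\|\big)\le e^{18K^2r\rho^2}.
\end{equation}
Suppose that the problem of size $h$ is solved in $\FD$. Put $m=\lceil\log(4D+2)\rceil$, $d=5m$ and $\lambda=1/(16d^2)$. We assume $h\ge10^5K^2d^6$ and derive a contradiction. This proves the theorem, since $K^2\le L\Theta^{-2}$.

\noindent A \emph{move} overwrites one row with $+$ or one column with $-$. For a pattern $s$ reachable from $s_*$, let $r(s)$ be the least number of moves needed. Choose a reachable $s$ which maximizes
$$
|P(s)|\,e^{-\lambda r(s)}.
$$
This choice plays the role of the doubling argument of Beigel~\cite{Bei}, and the penalty keeps $r$ small in~(\ref{beta}). Let $\eta=|P(s)|$. Comparison with $s_*$ gives $\eta\ge e^{-m}$ and $r(s)\le m/\lambda=16d^2m$.

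\noindent Suppose that $P(s)>0$. The other case is symmetric, with rows and $\varsigma=+$. Form $Q$ with $\varsigma=-$ and with $J$ the set of all columns, and let $t_0=8d^2/h\le1/2$. By (b),
$$
Q'(0)=\sum_{j=1}^h\big(P(s^{\{j\}})-P(s)\big)\le-h\eta.
$$
By maximality, $|P(s^Y)|\le\eta e^{\lambda|Y|}$. For $0\le t\le t_0$ this gives
$$
|Q(t)|\le\eta\big(1+t(e^\lambda-1)\big)^h\le\eta e^{2\lambda t_0h}=e\eta.
$$
Each column of $s$ has at most $r(s)$ entries $+$. By (c) and~(\ref{beta}), on the disc $|t|\le2t_0$,
$$
|Q(t)|\le e\cdot\exp\big(18K^2\cdot16d^2m\cdot4t_0^2h\big)=e\cdot\exp\big(73728\,K^2d^6m/h\big)\le e^{1+m}.
$$
Proposition~\ref{markov} with $R=2$ now yields $8d^2\eta\le2d^2(e\eta+2^{-5m}e^{1+m})$. Thus
$$
\eta<(4-e)\eta\le2^{-5m}e^{1+m}<e^{-m},
$$
a contradiction.
\eproof

\noindent For fixed $p>2$ and $\kappa$, and $D$ polynomial in $L$, inequality~(\ref{loss}) shows that $\mathcal R(f)\ge(1-o(1))L$ for every $f\in\FD$. No choice of features or of bounding scheme then improves appreciably on the zero classifier.

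\subsection{Identical cubes without a safety factor}

\noindent When the sets may nearly touch, $\psi$ can be spread over many scales, and $\beta_r$ no longer grows with $r$. We use the Sibuya distribution, whose relevant property is familiar from the theory of Ritt operators~\cite{Dun}.

\begin{theorem}\label{cubes}
Let $L$ be even, let $N\ge16L^{12}$ be an integer, and put $\alpha=\log(2L^3)/\log N\le1/4$. There is a data set in dimension $L^2/2$ with $p=\infty$, $\Sigma_i^{1/2}=I$, equal radii and gap $1/(2N+1)$, such that $h=h(D)$ satisfies
$$
\min\big\{h,\ \sqrt h\,\log(1/\alpha)\big\}\le C\log(2D).
$$
\end{theorem}

\bproof
All radii are $N$. The nominal points equal $N+1$ on one row of $w$, or $-(N+1)$ on one column, and $0$ elsewhere. The cubes contain the sets $X_i^+$ and $X_j^-$, and the functions $\ell_{ij}=w_{ij}/(2N+1)$ give the gap.

\noindent Let $\psi$ have generating function $1-(1-z)^\alpha$. Since $\min\{t,1\}\le2(1-e^{-t})$ for $t\ge0$, we have $\epsilon\le2(1-e^{-1/N})^\alpha\le2N^{-\alpha}=L^{-3}$, which is~(\ref{eps}). A value of $\hat\psi$ has the form $\zeta=1-\varrho e^{\ii\phi}$ with $0\le\varrho\le2^\alpha$ and $|\phi|\le\alpha\pi/2$. Therefore
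$$
1-|\zeta|\ge\tfrac12(1-|\zeta|^2)=\varrho(\cos\phi-\varrho/2)\ge0.32\,\varrho,
$$
and so $|\Im\zeta|\le5\alpha(1-|\zeta|)$. This last inequality is preserved by products, because $|\Im(\zeta\zeta')|\le|\Im\zeta|+|\zeta|\,|\Im\zeta'|$. Consequently $\beta_r(1/(10\alpha))=1$ for every $r$.

\noindent We may assume $h\ge160$, and we set $d=\lfloor\sqrt{h/160}\rfloor$. Let $I$ be a set of rows and $J$ a set of columns, both of size at least $h/4$. Consider the patterns whose stars are exactly the entries $(i,j)$ with $i\notin I$ and $j\notin J$. Let $s$ maximize $\eta=|P(s)|$ among them. Form $Q$ by overwriting the columns of $J$ with $-$ if $P(s)\ge0$, and the rows of $I$ with $+$ otherwise. The patterns $s^Y$ stay in the family, so $|Q|\le\eta$ on $[0,1]$. By (b), $|Q'(0)|\ge h\eta/4$. By (c), $|Q(t)|\le e$ for $|t|\le1/(10\alpha)$. Proposition~\ref{markov} with $t_0=1/10$ and $R=1/\alpha$ gives $h\eta/40\le2d^2(\eta+e\alpha^d)$, whence
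\begin{equation}\label{small}
\eta\le e\,\alpha^d.
\end{equation}

\noindent We transfer this bound to $s_*$ by the two-constants theorem for the slit disc. It provides an absolute $\vartheta\in(0,1)$ such that a polynomial bounded by $e$ on the unit disc and by $\eta'$ on $[1/2,1]$ is bounded by $e(\eta')^\vartheta$ at $0$. Let $s(I,J)$ have $+$ on the rows $I$ and columns $J$, and stars elsewhere. Fix $I$ with $|I|\ge h/4$, and form $Q$ from $s(I,\emptyset)$ with all columns and $\varsigma=+$. By (c) with $r=0$, it is bounded by $e$ on the unit disc. For $t\in[1/2,1]$, a binomial variable with parameters $h,t$ is below $h/4$ with probability at most $e^{-h/8}$. So~(\ref{small}) gives
$$
|Q(t)|\le\eta_0:=e\,\alpha^d+e^{-h/8}<1 ,
$$
and hence $|P(s(I,\emptyset))|\le e\eta_0^\vartheta$. Repeating this step from $s_*$ with all rows, we obtain
$$
\frac1{4D+2}\le|P(s_*)|\le e\big(e\eta_0^\vartheta+e^{-h/8}\big)^\vartheta\le C\eta_0^{\vartheta^2}.
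$$
Taking logarithms proves the claim.
\eproof

\section{A word on the tightness of the bounds}

Theorems~\ref{upper} and~\ref{lower} locate the boundary of the polynomial regime for every $p$. For $p\le2$, a safety factor of $2$ suffices. For $p>2$, a factor $\max\{2,L^{1/2-1/p}\}$ suffices, while $L^{1/2-1/p}/\log^4L$ does not. The quantity $\Theta^2$ is also known from the communication complexity of estimating $\ell_p$ distances~\cite{BJKS}, with the dimension in place of $L$. Below the threshold we have not determined the exact growth of $\log D$: the exponent of $\Theta$ lies between $1/3$ and $2$.

\noindent Without a safety factor, Proposition~\ref{convex} and Theorem~\ref{cubes} show that for $\delta\le L^{-18}$ the worst case value of $\log(2D)$, over identical cubes or over all convex sets, is
$$
\min\big\{L,\ \sqrt L\,\log\log(1/\delta)\big\}
$$
up to a factor $C\log^2L$. For ellipsoids it is at most $C(\log L+\log\log(1/\delta))$.

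\noindent Theorem~\ref{ell} fails for every $p>2$ by Theorem~\ref{lower}. It also fails for $p=1$. Take $N=16L^{12}$ in Theorem~\ref{cubes}. Enclose positive cube $i$ in the simplex $\Delta_i$ spanned at its lowest corner by edges of length $2nN$, so that row $i$ is still at least $1$ on $\Delta_i$. Choose $z_i$ of polynomial size so that the same holds on $z_i-\Delta_i$. The convex hull of $\Delta_i\times\{0\}$ and $(z_i-\Delta_i)\times\{1\}$ is an affine image of the unit ball of $\ell_1^{n+1}$. Treating the negative cubes symmetrically gives data with a polynomially small gap that need $\exp(c\sqrt L)$ features for large $L$. The range $1<p<2$ without a safety factor remains open.

\noindent Finally, the upper bounds are existence results, with frequencies or landmarks adapted to the data. They make no claim about frequencies drawn from a fixed kernel, or about landmarks restricted to the nominal points. The lower bounds cover all of these choices.

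\begin{thebibliography}{99}
\bibitem{Aur} F.~Aurenhammer. Power diagrams: properties, algorithms and applications. \emph{SIAM J. Comput.}, 16, 1987.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.}, 68, 2004.
\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem{Bei} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Comput. Complexity}, 4, 1994.
\bibitem{BKM} S.~Bombari, S.~Kiyani, and M.~Mondelli. Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. arXiv:2302.01629, 2023.
\bibitem{CM} A.~Chattopadhyay and N.~S. Mande. A short list of equalities induces large sign rank. In \emph{FOCS}, 2018.
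\bibitem{Cho} K.~Choromanski et al. Rethinking attention with Performers. In \emph{ICLR}, 2021.
\bibitem{CJ} N.~Couellan and S.~Jan. Feature uncertainty bounding schemes for large robust nonlinear SVM classifiers. arXiv:1706.09795, 2017.
\bibitem{DPR} M.~DiCicco, V.~Podolskii, and D.~Reichman. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740, 2024.
\bibitem{Dun} N.~Dungey. Subordinated discrete semigroups of operators. \emph{Trans. Amer. Math. Soc.}, 363, 2011.
\bibitem{EYS} A.~Egosi, G.~Yehudai, and O.~Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.
\bibitem{HP} K.~A. Hansen and V.~V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. \emph{Inform. and Comput.}, 240, 2015.
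\bibitem{KMY} Y.~Kim, C.~Moon, and C.~Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643, 2025.
\bibitem{Lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.
\bibitem{Li} B.~Li, J.~Jin, H.~Zhong, J.~E. Hopcroft, and L.~Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. In \emph{NeurIPS}, 2022.
\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 1994.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{Raz} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67, 2003.
\bibitem{RSh} A.~A. Razborov and A.~A. Sherstov. The sign-rank of AC$^0$. \emph{SIAM J. Comput.}, 39, 2010.
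\bibitem{RS} A.~Russell and R.~Sundaram. Symmetric alternation captures BPP. \emph{Comput. Complexity}, 7, 1998.
\bibitem{Sch} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.
\bibitem{XCM} H.~Xu, C.~Caramanis, and S.~Mannor. Robustness and regularization of support vector machines. \emph{J. Mach. Learn. Res.}, 10, 2009.
\bibitem{Yadav} R.~K. Yadav, T.~Ghosh, S.~Ahir, P.~Pandit, and A.~Bhagoji. Adversarial robustness of kernel machines: a comprehensive analysis. arXiv:2611.07474, 2026.
\end{thebibliography}

\end{document}
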